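# Optimal Reranking Laws for Language Generation: A Coding Theorem with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model becomes more reliable when it proposes several hypotheses and a reranker picks one of them. Farinhas, Li and Martins (2024) analyzed this strategy as a repetition code. With $N$ independent hypotheses, each unacceptable with probability $\epsilon$, they showed that a Mallows reranker of scale $\lambda$ fails with probability about $\rho^N$, where $\rho=\epsilon+(1-\epsilon)e^{-\lambda}$. They asked whether more efficient designs exist. We find an optimal one, assuming that separate calls to the reranker have independent noise. Among all adaptive protocols that generate at most $N$ hypotheses and submit lists of total length at most $T$, the least error probability is $\epsilon^{\min\{N,T/\kappa\}}$ up to a polynomial factor, where $\kappa=1+\lambda^{-1}\log(\rho/\epsilon)$. At the original budget $T=N$, this strictly improves the error exponent for every $\epsilon$ and $\lambda$, by a factor that can be arbitrarily large. Two rounds suffice, and the improvement is impossible without both adaptivity and information beyond the top choice. For hypotheses coupled by a Beta prior, the same protocol matches a perfect reranker, including the leading constant.

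## 1 Introduction

Large language models (LLMs) sometimes return answers with critical errors. A common safeguard is to sample several hypotheses and ask a reranker to select one. Both sampling and reranking cost computation, so it is natural to ask how much reliability a given budget can buy.

Farinhas et al. (2024) answered this question for one protocol: generate $N$ hypotheses, rank them once, and return the top one. Their **reranking laws** show that the error probability vanishes even when the reranker is imperfect. For independent hypotheses and a Mallows reranker it decays as $\rho^N$, compared with $\epsilon^N$ for a perfect reranker. For hypotheses coupled by a $\mathrm{Beta}(\alpha,\beta)$ prior, they obtain the rate $N^{-\beta}$ with a perfect reranker, and convergence to zero with Mallows and Zipf-Mandelbrot rerankers. They observe that their protocol resembles a repetition code, ask for more efficient ones, and suggest feedback as a direction.

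Their Mallows law is exact for that protocol, so a better exponent requires spending the budget differently. In this paper, we keep the generator, the reranker and the budget, and optimize over **all protocols with feedback**, in which earlier rankings decide what is ranked next. Our contributions are the following:

- For independent hypotheses, we determine the optimal error probability up to a polynomial factor, for every pair of generation and reranking budgets. At the budget of Farinhas et al. (2024), the optimal exponent is strictly larger than theirs (§3.1–3.2).
- We show that their exponent cannot be improved if the lists are fixed in advance, or if the reranker reveals only its top choice (§3.3).
- For dependent hypotheses, we find the optimal exponent under every mixing distribution. Under Beta coupling, a Mallows reranker can asymptotically match a perfect one, and a Zipf-Mandelbrot reranker can do so up to a constant factor (§4).

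**Notation.** We write $[N]=\{1,\dots,N\}$ and use natural logarithms. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ lies between two positive constants. The query is fixed and omitted from the notation.

## 2 Generator-Reranker Systems with Feedback

**Generator.** As in Farinhas et al. (2024), the hypotheses are i.i.d. given a random variable $\tau\in[0,1]$, and each is then unacceptable with probability $\tau$. We assume that $\epsilon:=\mathbb E[\tau]\in(0,1)$. Independent hypotheses correspond to $\tau\equiv\epsilon$.

An oracle orders the hypotheses by a quality metric that puts acceptable ones first, with ties broken by independent random labels. Passing to quantiles gives the following description, which we use throughout. The variables $U_1,U_2,\dots$ are i.i.d. uniform on $(0,1)$ and independent of $\tau$. The oracle prefers larger $U_i$, and hypothesis $i$ is unacceptable exactly when $U_i<\tau$.

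**Reranker.** Fix $\lambda\in(0,\infty)$ and let $\phi=e^{-\lambda}$. A **call** submits a nonempty set $S$ of hypothesis indices and costs $|S|$ **reads**. The reranker returns a ranking $\pi$ of $S$ with probability proportional to $\phi^{d(\pi,\pi_0)}$, where $\pi_0$ is the oracle ranking of $S$ and $d$ is the Kendall-tau distance (Mallows, 1957). The normalizing constant depends only on $|S|$ and $\lambda$. Each call uses fresh randomness, so the reranker is a memoryless channel.

> **Definition 1.** An $(N,T)$-protocol makes calls on subsets of $[N]$, using at most $T$ reads in total, and then outputs an index in $[N]$. Each call and the output may depend on the previous rankings and on independent randomness. We write $P^\star_{\rm err}(N,T)$ for the infimum, over such protocols, of the probability that the output is unacceptable.

A hypothesis need only be generated when it is first used. The definition therefore includes protocols that request new hypotheses interactively.

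Let $M_n$ count the acceptable hypotheses among the first $n$. Put $\rho_t=t+(1-t)\phi$ and $\rho=\rho_\epsilon$. Two sequences govern our results:
$$
A_n:=\mathbb P(M_n=0)=\mathbb E[\tau^n],\qquad B_n:=\mathbb E[\phi^{M_n}]=\mathbb E[\rho_\tau^{\,n}].
$$
A perfect reranker has error probability $A_N$, and no $(N,T)$-protocol does better. The **single-call protocol** of Farinhas et al. (2024) is an $(N,N)$-protocol. It returns the $j$th best hypothesis with probability proportional to $\phi^{j-1}$, so its error probability is
$$
P^{\rm single}_{\rm err}(N)=\frac{B_N-\phi^N}{1-\phi^N}. \tag{1}
$$

## 3 Optimal Protocols with Independent Hypotheses

In this section $\tau\equiv\epsilon$ unless stated otherwise. Then $A_n=\epsilon^n$, $B_n=\rho^n$, and $P^{\rm single}_{\rm err}(N)\sim\rho^N$.

### 3.1 The shortlist protocol

Consider the following protocol, with parameters $n\le N$, $k\le n$ and $L\ge2$.

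1. Rank $n$ hypotheses in one call. Keep the top $k$, in their returned order, as a **shortlist**.
2. Rank the shortlist $L-1$ more times. These calls can run in parallel.
3. Output the shortlisted hypothesis whose positions in the $L$ rankings have the smallest sum, breaking ties arbitrarily. This is the Borda rule.

The protocol uses $n+(L-1)k$ reads. We take $L$ of order $\log n$, and $k$ as large as the budget permits.

The intuition is that an unacceptable hypothesis can reach the top of a list only by overtaking every acceptable one, and each overtaking costs a factor $\phi$ in probability. Reading a fresh hypothesis therefore gains a factor $\rho$ on average. A shortlisted hypothesis is very likely to be acceptable, so reading it again gains the full factor $\phi<\rho$. Fresh hypotheses are still needed, since all $n$ are unacceptable with probability $\epsilon^n$. Balancing $\epsilon^n$ against $\rho^n\phi^{T-n}$ gives $n=T/\kappa$, where
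$$
\kappa:=1+\frac1\lambda\log\frac\rho\epsilon>1. \tag{2}
$$

### 3.2 The optimal reranking law

Our main result, proved in App. A.3, shows that this balance can be attained and cannot be beaten. The upper bound combines a counting argument for the shortlist with a Chernoff bound for the Borda rule. The lower bound studies the posterior rank of the output.

> **Proposition 1.** For every $\epsilon\in(0,1)$ and $\lambda>0$ there are constants $c,C>0$ such that, whenever $x:=\min\{N,T/\kappa\}\ge C$,
> $$\epsilon^{x}\ \le\ P^\star_{\rm err}(N,T)\ \le\ x^{C}\epsilon^{x}.$$
> Moreover:
>
> (a) If $T\le\kappa N$, then $P^\star_{\rm err}(N,T)\ge x^c\epsilon^x$.
>
> (b) If $T\ge\kappa N+C\log N$, then $P^\star_{\rm err}(N,T)\le(1+3/N)\,\epsilon^N$.
>
> The shortlist protocol attains both upper bounds.

In words, **a Mallows reranker is as good as a perfect one at a price of $\kappa$ reads per hypothesis, and at no lower price.** Variable-length protocols do not lower this price. If the number of reads is at most $T$ only in expectation, the error probability is still at least $(1-\phi)\epsilon^{1+T/\kappa}$ (App. A.3).

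To compare with the single-call protocol, set $T=N$. Let $\mu=\log(1/\epsilon)$ be the exponent of a perfect reranker, and let $\nu=\log(1/\rho)$ be the single-call exponent. Proposition 1 gives
$$
-\log P^\star_{\rm err}(N,N)=E^\star N-\Theta(\log N),\qquad E^\star=E^\star(\epsilon,\lambda):=\frac{\lambda\mu}{\lambda+\mu-\nu}. \tag{3}
$$
Since $0<\nu<\min\{\lambda,\mu\}$, we have
$$
E^\star-\nu=\frac{(\lambda-\nu)(\mu-\nu)}{\lambda+\mu-\nu}>0,\qquad \tfrac12\min\{\lambda,\mu\}<E^\star<\min\{\lambda,\mu\}.
$$
The shortlist protocol thus has an exponentially smaller error probability, although it generates fewer hypotheses and uses no more reads.

**Example 1.** Suppose that both components are weak, with $\lambda=\mu\to0$. Then $\nu\sim\lambda^2$, whereas $E^\star\sim\lambda/2$, so $E^\star/\nu\to\infty$. The single-call exponent behaves like the product of the strengths of the generator and the reranker. The optimal exponent is always within a factor of two of their minimum.

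### 3.3 When a single call is optimal

The shortlist protocol adapts its lists, and it uses more of each ranking than the top element. The following result shows that both features are needed. It is proved in App. A.4, where part (a) is deduced from Harris's correlation inequality.

> **Proposition 2.** For any distribution of $\tau$ and any $N,T\ge1$:
>
> (a) An $(N,T)$-protocol that observes only the top element of each ranking has error probability at least $\epsilon B_T$.
>
> (b) An $(N,T)$-protocol that chooses all its calls in advance has error probability at least $\frac{(1-\phi)\epsilon}{2T}B_T$.

For independent hypotheses and $T=N$, neither class improves on the exponent $\nu$. Part (a) covers every tournament built from pairwise calls. No such tournament beats the single call by more than a constant factor.

## 4 Optimal Protocols with Dependent Hypotheses

We now let $\tau$ be random, so that the hypotheses are exchangeable.

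**Mallows reranker.** The same two sources of error persist, with $A_n$ and $B_n$ in place of $\epsilon^n$ and $\rho^n$. The proof is in App. A.5.

> **Proposition 3.** Let $\tau$ have any distribution with mean $\epsilon\in(0,1)$.
>
> (a) For all $N,T\ge1$,
> $$P^\star_{\rm err}(N,T)\ge\min_{1\le n\le\min\{N,T\}}\max\big\{A_n,\ (1-\phi)\epsilon\,\phi^{T-n}B_n\big\}.$$
> There is also a constant $C_0=C_0(\epsilon,\lambda)$ such that, whenever $C_0\le n\le N$ and $T\ge n+C_0\log^2n$,
> $$P^\star_{\rm err}(N,T)\le e^{1/n}A_n+n^{C_0}\phi^{T-n}B_n.$$
>
> (b) If $\bar\tau$ is the essential supremum of $\tau$, then $-N^{-1}\log P^\star_{\rm err}(N,N)\to E^\star(\bar\tau,\lambda)$, where $E^\star(1,\lambda)=0$.
>
> (c) If $\tau$ has the $\mathrm{Beta}(\alpha,\beta)$ distribution, then
> $$P^\star_{\rm err}(N,N)\sim A_N\sim\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)}N^{-\beta},\qquad P^{\rm single}_{\rm err}(N)\sim(1-\phi)^{-\beta}A_N.$$

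Farinhas et al. (2024, Proposition 3) proved the power law $N^{-\beta}$ for a perfect reranker. Part (c) shows that **every Mallows reranker with $\lambda>0$ attains that law, with the same leading constant and the same budget**. A single call loses the factor $(1-\phi)^{-\beta}$, which is unbounded as $\lambda\to0$.

**Zipf-Mandelbrot reranker.** This model specifies only the top choice, so here a call returns a single hypothesis. On a list of size $s$, it returns the $j$th best with probability
$$\eta^{(s)}_j=b^{-p}(a_s+j)^{-p}.$$
Here $p>1$, $b=\lambda/p$, and $a_s>-1$ is the normalizing constant. In the parametrization of Farinhas et al. (2024), $p=1/(1-\gamma)$. They prove that the error probability vanishes, but give no rate. In App. A.6 we find the rate under Beta coupling, both with and without feedback.

> **Proposition 4.** Let $\tau$ have the $\mathrm{Beta}(\alpha,\beta)$ distribution. A single call to a Zipf-Mandelbrot reranker on $N$ hypotheses has error probability
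> $$\asymp\begin{cases}N^{-\beta}&\text{if }p-1>\beta,\\ N^{-\beta}\log N&\text{if }p-1=\beta,\\ N^{-(p-1)}&\text{if }p-1<\beta.\end{cases}$$
> For every $p>1$, there is a two-round $(N,N)$-protocol with error probability at most $(1+o(1))\,\eta^{-\beta}A_N$, where $\eta=\lim_{s\to\infty}\eta_1^{(s)}>0$. Hence the optimal error probability is $\asymp N^{-\beta}$.

When $p-1<\beta$, feedback therefore improves the exponent of the power law.

## 5 Numerical Comparison

The table evaluates (2) and (3). Its last column is the factor by which the optimal protocol reduces the reading budget needed for a target error probability, as that target tends to zero.

| $\epsilon$ | $e^{-\lambda}$ | $\kappa$ | single call $\nu$ | optimal $E^\star$ | $E^\star/\nu$ |
|---|---|---|---|---|---|
| 0.3 | 0.1 | 1.09 | 0.994 | 1.103 | 1.11 |
| 0.3 | 0.5 | 2.12 | 0.431 | 0.569 | 1.32 |
| 0.9 | 0.9 | 1.90 | 0.0101 | 0.0553 | 5.50 |
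| 0.99 | 0.99 | 1.99 | 0.000100 | 0.00505 | 50.5 |

For machine translation with minimum Bayes risk decoding, Farinhas et al. (2024) fit $\beta=0.46$ and $\gamma=0.182$, so that $p-1\approx0.22$. These values lie in the third regime of Proposition 4. For a memoryless reranker with these parameters, feedback raises the power-law exponent from $0.22$ to $0.46$.

## 6 Discussion and Related Work

The generator model, the two reranker models and the single-call formula come from Farinhas et al. (2024). Later work on **best-of-$N$ selection** relates power laws to the distribution of problem difficulty (Schaeffer et al., 2025). It also describes imperfect scorers through their ROC curves (Dorner et al., 2025) or through the tails of their scores (Yano et al., 2026). These papers analyze particular selection rules. To our knowledge, the optimal exponent over adaptive reranking protocols was not known.

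The closest multi-call results for LLMs are the **knockout and league algorithms** of Chen et al. (2024). Their assumptions on the judge are weaker than ours, and their exponential bounds give error probability $\exp(-\Omega(\sqrt T))$ with $T$ comparisons. The second round in Proposition 4 uses repeated pairwise comparisons in the same spirit. Selecting a good item from an i.i.d. pool is also studied for **infinite-armed bandits**. With Bernoulli rewards and general pools, Gong and Sellke (2023) show that the optimal failure probability is $\exp(-\Theta(T/\log^2T))$.

Mallows rankings of chosen subsets form the **selective Mallows model** of Fotakis et al. (2021), who study the sample complexity of recovering the central ranking or its top part. The Borda rule and average positions are established tools under Mallows noise (Young, 1988; Braverman and Mossel, 2009; Caragiannis et al., 2013). Our argument needs a bound with the sharp dependence on the rank of the selected item, which Lemma 1 provides. Saha and Gopalan (2019) found a gap between winner feedback and ranking feedback in the Plackett-Luce model. Proposition 2(a) exhibits a gap of the same kind for error exponents.

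Finally, spending a second phase on the outcome of a first is a classical idea in **coding with feedback** (Yamamoto and Itoh, 1979). In that setting, variable-length transmission can improve the error exponent (Burnashev, 1976). It does not do so here. One reason is that rankings cannot reveal that every hypothesis is unacceptable.

## 7 Conclusions

We determined the optimal reranking law for a Mallows reranker with feedback. For independent hypotheses it is $\epsilon^{\min\{N,T/\kappa\}}$ up to a polynomial factor, and a two-round protocol attains it. This improves on the single-call law at the same budget for all parameter values. Under Beta coupling, the same protocol asymptotically removes the whole cost of the reranker's imperfection.

## 8 Limitations and Broader Impacts

Our upper bounds need independent noise across calls, an assumption that does not arise with a single call. A deterministic scorer does not satisfy it, and a stochastic LLM judge may satisfy it only approximately. We also take $\lambda$ to be independent of the list length, and we charge a cost linear in that length. The lower bounds concern protocols that learn about the hypotheses only through the reranker.

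Tuning the shortlist protocol requires $\epsilon$ and $\lambda$. We have not optimized the polynomial factors, which may be large for weak rerankers, and we report no experiments with LLMs. We do not determine the optimal law for Zipf-Mandelbrot rerankers with independent hypotheses. The results may help reduce inference costs, but the model should be validated before they are used as safety guarantees.

## A Proofs

We use Harris's inequality (Harris, 1960): if $f$ and $g$ are bounded functions of finitely many independent real random variables, and both are nondecreasing in every coordinate or both are nonincreasing, then $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$. For one variable this is Chebyshev's association inequality. In Apps. A.1 and A.2, the distribution of $\tau$ is arbitrary.

### A.1 Error of the shortlist protocol

> **Lemma 1.** There are constants $K\ge1$ and $c_1\in(0,1]$, depending only on $\lambda$, with the following property. Apply the Borda rule to $L$ independent Mallows rankings of $k$ items. For $0\le g<k$, the probability that the output is not among the $g$ best items is at most
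> $$k\min\big\{\phi^{c_1Lg},\ K^L\phi^{L(g+1)}\big\}.$$

*Proof.* Label the items $1,\dots,k$ from best to worst. In one ranking, let $\mathrm{pos}(y)$ be the number of items placed ahead of $y$, and let $W_y$ be the number of worse items placed ahead of $y$.

The vector $(W_y)$ encodes rankings bijectively by elements of $\prod_y\{0,\dots,k-y\}$, and the Kendall-tau distance equals $\sum_yW_y$. The $W_y$ are therefore independent truncated geometric variables (Fligner and Verducci, 1986), with $\mathbb P(W_y\ge v)\le\phi^v$. By symmetry, the same holds for the numbers of better items placed behind each item.

Let $\chi_y$ be the probability that the Borda rule outputs $y$. We bound $\chi_y$ in two ways.

*First bound.* Let $y\ge3$, and let $V$ count the items of $\{3,\dots,y-1\}$ placed behind $y$. The ranking induced on $\{3,\dots,k\}$ is encoded by $W_3,\dots,W_k$, so it is a Mallows ranking independent of $(W_1,W_2)$. Thus $W_1,W_2,V$ are independent, and $\mathbb P(V=v)\le\phi^v$. Also,
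$$\mathrm{pos}(1)=W_1,\qquad \mathrm{pos}(2)\le W_2+1,\qquad \mathrm{pos}(y)\ge y-3-V.$$
With $\psi=\phi^{1/3}$ and $K=\phi^{-4}(1-\psi)^{-3}$, it follows that
$$
\mathbb E\big[\psi^{4\,\mathrm{pos}(y)-2\,\mathrm{pos}(1)-2\,\mathrm{pos}(2)}\big]
\le\psi^{-2}\Big(\sum_{v\ge0}\psi^{v}\Big)^2\sum_{v=0}^{y-3}\psi^{3v+4(y-3-v)}\le K\phi^y .
$$
If $y$ is the output, the exponent on the left has a nonpositive sum over the $L$ rankings. Markov's inequality gives $\chi_y\le(K\phi^y)^L$. This bound is trivial for $y\le2$.

*Second bound.* Let $y\ge2$ and $D=\mathrm{pos}(y)-\mathrm{pos}(1)$. For $v\ge1$ put $P_v^\pm=\mathbb P(D=\pm v)$. Exchanging an inverted pair lowers the Kendall-tau distance by at least one, so $P_v^-\le\phi P_v^+$. In particular, $\sum_v(P_v^+-P_v^-)\ge(1-\phi)/2$. We also have $P_v^-\le\mathbb P(W_1\ge v)\le\phi^v$. For $0<t<\lambda$,
$$
\begin{aligned}
\mathbb E[e^{-tD}]-1&=\sum_vP_v^-(e^{tv}+e^{-tv}-2)-\sum_v(P_v^+-P_v^-)(1-e^{-tv})\\
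&\le\sum_v\phi^v(e^{tv}+e^{-tv}-2)-\tfrac{1-\phi}{2}(1-e^{-t}).
\end{aligned}
$$
The last sum is $O(t^2)$ as $t\to0$. Hence there are $t>0$ and $\theta\in(0,1)$, depending only on $\lambda$, such that $\mathbb E[e^{-tD}]\le\theta$. Markov's inequality gives $\chi_y\le\theta^L$.

Finally, choose $c_1\in(0,1]$ so that $\min\{\theta,K\phi^y\}\le\phi^{c_1(y-1)}$ for all $y\ge2$. This is possible because $K\phi^y\le\phi^{y/2}$ for all but finitely many $y$. Then $\chi_y\le\min\{\phi^{c_1L(y-1)},K^L\phi^{Ly}\}$ for every $y\ge1$. Summing over $y>g$ proves the lemma. ∎

> **Lemma 2.** There is a constant $C_0=C_0(\epsilon,\lambda)$ such that, for $n\ge C_0$ and $T\ge n+C_0\log^2n$, a shortlist protocol with $n$ hypotheses and at most $T$ reads has error probability at most $e^{1/n}A_n+n^{C_0}\phi^{T-n}B_n$.

*Proof.* Let $Q=\prod_{j\ge1}(1-\phi^j)^{-1}<\infty$, and set
$$
L=\Big\lceil\frac4{c_1\lambda}\log\frac{Q^2n^4}{\epsilon}\Big\rceil,\qquad k=\min\Big\{n,\Big\lfloor\frac{T-n}{L-1}\Big\rfloor\Big\},\qquad\delta=\frac{\epsilon}{n^2}.
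$$
For $C_0$ large enough, $k\ge L\ge2$. The protocol respects the budget, and $Q^2n^2\phi^{c_1L/4}\le\delta$.

Condition on $\tau$ and $U_1,\dots,U_n$, and relabel the hypotheses from best to worst. The acceptable ones are then $1,\dots,m$, where $m=M_n$.

*Distribution of the shortlist.* For $S\subseteq[n]$, let $\mathrm{cr}(S)$ count the pairs $y<z$ with $y\notin S$ and $z\in S$. If a ranking has $S$ as its top $k$, its Kendall-tau distance is $\mathrm{cr}(S)$ plus the numbers of inversions within $S$ and within its complement.

This has two consequences. First, given that the shortlist is $S$, its order in the first call is a Mallows ranking of $S$, so Lemma 1 applies to the $L$ rankings. Second, the shortlist equals $S$ with probability proportional to $\phi^{\mathrm{cr}(S)}$. Since $\mathrm{cr}([k])=0$, that probability is at most $\phi^{\mathrm{cr}(S)}$.

If $|S\cap[m]|=g$, then $\mathrm{cr}(S)$ equals $(k-g)(m-g)$ plus the analogous counts within $[m]$ and within $[n]\setminus[m]$. A subset of given size in an ordered set is determined by listing, for each member, the number of smaller nonmembers. This list is an integer partition of the corresponding count. The generating function of all integer partitions, evaluated at $\phi$, is $Q$. Therefore
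$$\mathbb P\big(|S\cap[m]|=g\big)\le Q^2\phi^{(k-g)(m-g)}.$$
A shortlist with $g=k$ causes no error. By Lemma 1, the conditional error probability is at most
$$
Q^2n^2\max_{0\le g\le\min\{m,k-1\}}\ \phi^{(k-g)(m-g)}\min\big\{\phi^{c_1Lg},K^L\phi^{L(g+1)}\big\}. \tag{4}
$$

*Case $1\le m\le2k$.* If $g\ge m/4$, then $c_1Lg\ge c_1Lm/4$. If $g<m/4$, then $(k-g)(m-g)\ge km/4\ge c_1Lm/4$. So (4) is at most $Q^2n^2\phi^{c_1Lm/4}\le\delta^m$. The conditional error probability is trivially at most $\delta^m$ for $m=0$ as well.

*Case $m>2k$.* Here $k<n$, so $(L-1)k\ge T-n-L$. Put $j=k-g\ge1$. Since $m-k>L$,
$$
\begin{aligned}
(k-g)(m-g)+L(g+1)&\ge j(m-k)+L(k-j+1)\\
&=m+(L-1)k+(j-1)(m-k-L)\\
&\ge m+T-n-L .
\end{aligned}
$$
Thus (4) is at most $Q^2n^2(K/\phi)^L\phi^{T-n+m}$. Because $L=O(\log n)$, this is at most $n^{C_0}\phi^{T-n+m}$ for $C_0$ large enough.

Averaging over the hypotheses bounds the error probability by $\mathbb E[\delta^{M_n}]+n^{C_0}\phi^{T-n}B_n$. By Minkowski's inequality and $A_n^{1/n}\ge\epsilon$,
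$$
\mathbb E[\delta^{M_n}]\le\mathbb E[(\tau+\delta)^n]\le(A_n^{1/n}+\delta)^n\le A_n(1+n^{-2})^n\le e^{1/n}A_n. \qquad∎
$$

### A.2 Error given a transcript

For lower bounds, we may condition on the protocol's own randomness and treat it as deterministic. A **transcript** $h$ records the calls and the returned rankings. It determines the output $i$, the set $I$ of hypotheses that were read, and the number $r_j\ge1$ of calls containing each $j\in I$. Let $n=|I|$, and let $M$ count the acceptable hypotheses in $I$.

Fix $h$. Its likelihood depends only on the oracle order $\sigma$ of $I$. The ranks of an i.i.d. continuous sample are independent of its order statistics. So, a priori, $\sigma$ is uniform and independent of $(\tau,M,(U_j)_{j\notin I})$. Conditioning on $h$ reweights only $\sigma$. It therefore preserves this independence and the distribution of $(\tau,M,(U_j)_{j\notin I})$.

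In particular, given $h$, the variable $M$ is distributed as $M_n$. If $i\notin I$, the conditional error probability is $\epsilon$.

> **Lemma 3.** Suppose that $i\in I$, and let $c_0=(1-\phi)\epsilon$. Then
> $$\mathbb P(\mathrm{error}\mid h)\ge\max\big\{A_n,\ \ c_0\,\mathbb E[\phi^{r_iM_n}],\ \ c_0\,\phi^{T-n-(r_i-1)}B_n\big\}.$$

*Proof.* The first bound is $\mathbb P(M=0\mid h)$. For the others, condition also on the oracle order $\sigma'=(j_1,\dots,j_{n-1})$ of $I\setminus\{i\}$, listed from best to worst. Let $w_\ell$ be the posterior probability that exactly $\ell$ members of $I$ are better than $i$.

Moving $i$ from just above $j_\ell$ to just below it changes the Kendall-tau distance by one in each call containing both hypotheses. Other calls are unaffected. Hence
$$w_\ell\ge\phi^{e_\ell}w_{\ell-1},\qquad\text{where } e_\ell:=\min\{r_i,r_{j_\ell}\}\ge1.$$
For $0\le\ell\le m<n$, this gives
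$$w_\ell\le w_m\phi^{-(e_{\ell+1}+\dots+e_m)}\le w_m\phi^{-(e_1+\dots+e_m)}\phi^\ell.$$
When $M=m$, the output is unacceptable exactly when at least $m$ members of $I$ are better than it. Therefore, for $m<n$,
$$
\mathbb P(\mathrm{error}\mid h,\sigma',\tau,M=m)=\sum_{\ell\ge m}w_\ell\ \ge\ \frac{w_m}{w_0+\dots+w_m}\ \ge\ (1-\phi)\,\phi^{e_1+\dots+e_m}. \tag{5}
$$
The exponent in (5) is at most $r_im$. It is also at most
$$m+\sum_{j\in I\setminus\{i\}}(r_j-1)\le m+T-n-(r_i-1).$$
For $z\in(0,1)$, Chebyshev's association inequality gives
$$\mathbb E[z^{M_n}\mathbf 1\{M_n<n\}]\ge\mathbb P(M_n<n)\,\mathbb E[z^{M_n}]\ge\epsilon\,\mathbb E[z^{M_n}].$$
Average (5) over $m<n$ and apply this with $z=\phi^{r_i}$ and $z=\phi$ to obtain the remaining two bounds. ∎

### A.3 Proof of Proposition 1

Let $\xi=\log(1/\epsilon)/(\lambda\kappa)$. Since $\lambda\kappa=\log(1/\epsilon)+\log(\rho/\phi)$ and $\rho>\phi$, we have $\xi\in(0,1)$. By (2),
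$$
\phi^{T-n}\rho^n=\epsilon^n\phi^{T-\kappa n},\qquad(\epsilon^n)^{1-\xi}\,(\phi^{T-n}\rho^n)^{\xi}=\epsilon^{T/\kappa}. \tag{6}
$$

*Upper bounds.* Take $n=\lfloor x\rfloor$. Then $T-n\ge(\kappa-1)n$, so Lemma 2 applies when $x$ is large. By (6), it gives
$$P^\star_{\rm err}(N,T)\le\epsilon^n\big(e^{1/n}+n^{C_0}\phi^{T-\kappa n}\big).$$
As $T\ge\kappa n$, the right side is at most $x^C\epsilon^x$ for a suitable $C$. In case (b) we have $n=N$. For $C\ge(C_0+1)/\lambda$, the bracket is then at most $e^{1/N}+1/N\le1+3/N$.

*Lower bounds.* If $T\ge\kappa N$, then $P^\star_{\rm err}(N,T)\ge A_N=\epsilon^x$. It remains to prove (a), where $x=T/\kappa$. We prove it conditionally on each transcript.

If $i\notin I$ or $n\le x/2$, the conditional error probability is at least $\epsilon^{x/2}$, which suffices for large $x$. Otherwise, take the geometric mean of the last two bounds of Lemma 3, with weights $1-\xi$ and $\xi$. By (6),
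$$
\mathbb P(\mathrm{error}\mid h)\ge c_0\,\epsilon^{T/\kappa}\,\Big(1+\frac{1-\epsilon}{\epsilon}\phi^{r_i}\Big)^{(1-\xi)n}\,\phi^{-\xi(r_i-1)}. \tag{7}
$$
The last two factors are both at least one. If $\phi^{r_i}\ge x^{-1/2}$, the first of them is $\exp(\Omega(\sqrt x))$, because $n>x/2$. If $\phi^{r_i}<x^{-1/2}$, the second is at least $\phi^\xi x^{\xi/2}$. This proves (a) with $c=\xi/4$, for all sufficiently large $x$. ∎

For the variable-length claim in §3.2, let $T(h)$ be the number of reads in $h$. Inequality (7) holds with $T(h)$ in place of $T$ whenever $i\in I$. If $i\notin I$, the conditional error probability is $\epsilon\ge c_0$. So $\mathbb P(\mathrm{error}\mid h)\ge c_0\epsilon^{T(h)/\kappa}$ for every $h$, and Jensen's inequality gives the claim.

### A.4 Proof of Proposition 2

Transcripts are independent of $\tau$, and we condition on $\tau$ throughout. Chebyshev's association inequality gives $\mathbb E[\tau\rho_\tau^T]\ge\epsilon B_T$. It therefore suffices to prove the conditional bounds $\tau\rho_\tau^T$ in (a) and $\frac{1-\phi}{2T}\tau\rho_\tau^T$ in (b). We may assume $\tau>0$.

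**(a)** A call on $S$ returns the winner $w$ with probability $\phi^{|\{j\in S:\,U_j>U_w\}|}$, divided by a constant depending only on $|S|$ and $\lambda$. Fix a transcript $h$ of calls and winners, with output $i$. Form a directed multigraph on $[N]$ that has, for each call, an edge from the winner to each other member. Its edge multiset $\mathcal E$ has at most $T$ elements. The posterior density of $(U_1,\dots,U_N)$ is proportional to
$$\prod_{(w,j)\in\mathcal E}\big(\phi+(1-\phi)\mathbf 1\{u_w>u_j\}\big).$$

Let $F\subseteq\mathcal E$ retain each edge independently with probability $1-\phi$, and put
$$O_F=\{u\in(0,1)^N: u_w>u_j\text{ for all }(w,j)\in F\}.$$
The product above equals $\mathbb P_F(u\in O_F)$. Consequently,
$$
\mathbb P(\mathrm{error}\mid h,\tau)=\frac{\mathbb E_F\big[\mathrm{vol}(O_F\cap\{u_i<\tau\})\big]}{\mathbb E_F[\mathrm{vol}(O_F)]}.
$$
Ignoring directions, the connected component of $i$ in $F$ has at most $|F|+1$ vertices. Multiplying the coordinates in this component by $\tau$ maps $O_F$ into $O_F\cap\{u_i<\tau\}$. Hence
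$$\mathrm{vol}(O_F\cap\{u_i<\tau\})\ge\tau^{|F|+1}\,\mathrm{vol}(O_F).$$
Both factors on the right are nonincreasing in $F$. By Harris's inequality,
$$\mathbb P(\mathrm{error}\mid h,\tau)\ge\mathbb E_F[\tau^{|F|+1}]=\tau\rho_\tau^{|\mathcal E|}\ge\tau\rho_\tau^T.$$

**(b)** Now $I$ and the counts $r_j$ are fixed in advance, and $n\le T$. The claim is trivial if $I$ is empty. Given a transcript, an output outside $I$ has error probability $\tau$, as does a uniformly random member of $I$. We may thus assume that the output always lies in $I$.

Let $D_m$ be the sum of $r_j$ over the $m$ best members of $I$, and put $f(m)=\mathbb E[\phi^{D_m}]$. The $m$ best members of $I\setminus\{i\}$ are among the $m+1$ best members of $I$. So $e_1+\dots+e_m\le D_{m+1}$, and (5) gives
$$\mathbb P(\mathrm{error}\mid\tau,M=m)\ge(1-\phi)f(m+1)\qquad(m<n).$$
Binomial probabilities satisfy $\mathbb P(M=m\mid\tau)\ge\frac\tau n\,\mathbb P(M=m+1\mid\tau)$. Therefore
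$$\mathbb P(\mathrm{error}\mid\tau)\ge\frac{(1-\phi)\tau}{n}\,\mathbb E\big[f(M)\mathbf 1\{M\ge1\}\mid\tau\big].$$
We also have $\mathbb P(\mathrm{error}\mid\tau)\ge\mathbb P(M=0\mid\tau)$, and $f(0)=1$. Averaging the two bounds shows that the conditional error probability is at least $\frac{(1-\phi)\tau}{2T}\,\mathbb E[f(M)\mid\tau]$.

Finally, $M$ is independent of the oracle order, and $D_M$ is the sum of $r_j$ over the acceptable members of $I$. By Jensen's inequality,
$$
\mathbb E[f(M)\mid\tau]=\prod_{j\in I}\big(\tau+(1-\tau)\phi^{r_j}\big)\ge\prod_{j\in I}\rho_\tau^{\,r_j}\ge\rho_\tau^T. \qquad∎
$$

### A.5 Proof of Proposition 3

**(a)** The upper bound is Lemma 2. The lower bound follows by averaging Lemma 3 over transcripts. A transcript with $i\notin I$ has error probability $\epsilon$, which equals the term $n=1$ of the minimum.

**(b)** For $0<t<\bar\tau$, we have $A_n\ge\mathbb P(\tau\ge t)\,t^n$ and $B_n\ge\mathbb P(\tau\ge t)\,\rho_t^n$. Use part (a) and the second identity in (6), with $t$ in place of $\epsilon$, to obtain
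$$P^\star_{\rm err}(N,N)\ge c_0\,\mathbb P(\tau\ge t)\,e^{-NE^\star(t,\lambda)}.$$
Letting $t\uparrow\bar\tau$ shows that the upper limit of $-N^{-1}\log P^\star_{\rm err}(N,N)$ is at most $E^\star(\bar\tau,\lambda)$. This settles the case $\bar\tau=1$.

If $\bar\tau<1$, then $A_n\le\bar\tau^n$ and $B_n\le\rho_{\bar\tau}^n$. Apply the upper bound in (a) with $n=\lfloor N/\kappa\rfloor$, where $\kappa$ is evaluated at $\bar\tau$. By (6), this gives the matching lower limit.

**(c)** The moments of the Beta distribution satisfy
$$A_n=\frac{\Gamma(\alpha+\beta)\,\Gamma(\alpha+n)}{\Gamma(\alpha)\,\Gamma(\alpha+\beta+n)}\sim\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)}\,n^{-\beta}. \tag{8}$$
Apply (a) with $T=N$ and $n=N-\lceil C_0\log^2N\rceil$. The second term of the upper bound decays faster than any power of $N$, and $A_n\sim A_N$. Together with $P^\star_{\rm err}(N,N)\ge A_N$, this proves the first claim.

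For the second, the binomial theorem gives $B_N=\mathbb E[A_X]$, where $X$ is binomial with parameters $N$ and $1-\phi$. By Hoeffding's inequality, $|X-(1-\phi)N|\le N^{2/3}$ except with probability at most $2e^{-2N^{1/3}}$. Then (8) yields $B_N\sim(1-\phi)^{-\beta}A_N$, and (1) completes the proof. ∎

### A.6 Proof of Proposition 4

The normalization $\sum_{j\le s}(a_s+j)^{-p}=b^p$ shows that $a_s$ increases with $s$, starting from $a_1=1/b-1>-1$. It is bounded because $p>1$. Hence $\eta^{(s)}_j\asymp j^{-p}$ uniformly in $j\le s$, and $\eta_1^{(s)}$ decreases to a positive limit $\eta$. Also, $\eta_1^{(2)}>1/2$.

*Single call.* The error probability is $\sum_{j\le N}\eta_j^{(N)}\,\mathbb P(M_N<j)$. Uniformly for $0\le m\le N/2$,
$$
\mathbb P(M_N=m)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\,\frac{\Gamma(m+\beta)}{m!}\,\frac{\Gamma(N-m+\alpha)}{(N-m)!}\,\frac{N!}{\Gamma(N+\alpha+\beta)}\asymp(m+1)^{\beta-1}N^{-\beta}.
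$$
Summing gives $\mathbb P(M_N<j)\asymp(j/N)^\beta$ for $1\le j\le N/2$, and monotonicity extends this to all $j\le N$. The error probability is therefore $\asymp N^{-\beta}\sum_{j\le N}j^{\beta-p}$, which gives the three cases.

*Two rounds.* For large $N$, let $k=\lceil\log^2N\rceil$ and $s=\lfloor(N-k^3)/k\rfloor$. Make one call on each of $k$ disjoint groups of $s$ hypotheses, and call the winners finalists. Then submit every pair of finalists $k$ times. Output the finalist that wins a strict majority against every other one, or any finalist if there is none. This uses at most $ks+k^3\le N$ reads.

By Hoeffding's inequality, the best finalist is the output except with probability at most $k\exp\big(-2k(\eta_1^{(2)}-\tfrac12)^2\big)$. This decays faster than any power of $N$.

It remains to bound the probability that all finalists are unacceptable. Consider the groups whose call returned their best member. The set of these groups is independent of the hypotheses, and its size $X$ is binomial with parameters $k$ and $\eta_1^{(s)}\ge\eta$. If all finalists are unacceptable, then so are all $sX$ hypotheses in these groups. That event has probability $\mathbb E[A_{sX}]$. For fixed $\eta'\in(0,\eta)$, Hoeffding's inequality and (8) give
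$$
\mathbb E[A_{sX}]\le A_{\lfloor\eta'ks\rfloor}+e^{-2k(\eta-\eta')^2}=(1+o(1))\,(\eta')^{-\beta}A_N,
$$
since $ks\sim N$. Letting $\eta'\uparrow\eta$ proves the upper bound. Every protocol has error probability at least $A_N$, so the order $N^{-\beta}$ is optimal. ∎
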